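\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{{\Pr}^{*}}

\title{Evaluating the likelihood of discretely observed stochastic compartmental models in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-based inference for a stochastic compartmental model rests on its transition probabilities.
Ho, Crawford and Suchard compute them at a cost proportional to $N^d$, for a population of size $N$ with $d$ types of transition, assuming that individuals go around each loop a bounded number of times.
We show that for any fixed mass-action model, with or without loops, the logarithm of a transition probability can be computed to within $\epsilon$, deterministically, in time polynomial in $\log N$ and $\log(1/\epsilon)$.
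We require that the compartments driving the rates are not small, at the two observations, compared with the turnover between them.
The error in the probability is relative, so the result covers exponentially unlikely data, and the most likely path need not be unique or nondegenerate.
Without the condition on turnover, we prove that the problem is NP-hard for a fixed five-compartment graph.
The algorithm applies to the SIR, SEIR and SIRS models, to gradients of the log likelihood, and to rates that vary in time.
The degree of the polynomial is large, and the contribution is a complexity bound rather than a practical method.
\end{abstract}

\section{Introduction}

Epidemiologists commonly describe an outbreak by sorting a population into a few health states and letting individuals move between these states at random.
The susceptible-infectious-removed (SIR) model \citep{km} has three states.
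A latent period turns it into the SEIR model, and waning immunity turns it into the SIRS model, in which individuals can travel around a loop.
When the compartments are counted at isolated times, the likelihood is a product of transition probabilities of a Markov process with a very large state space.

\citet{hcs} made these probabilities accessible by counting transitions instead of individuals.
The counts form a multivariate birth process whose Laplace transform obeys a simple recursion.
Their main result, Theorem 2, is that a model with $d$ types of transition and population $N$ can be handled in $\mc{O}(L\,\mc{U}^d N^d)$ operations.
Here $L$ is the number of terms in a numerical Laplace inversion, and $\mc{U}$ is an assumed bound on the number of visits of an individual to a compartment between two observations.

Three difficulties remain.
First, the cost is a power of $N$, although an observation has only $\mc{O}(\log N)$ digits.
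Second, the error control is absolute.
In a large outbreak, a poorly chosen parameter value gives the data an exponentially small probability, and an optimizer or sampler needs the logarithm of that probability.
Third, in a model such as SIRS, every bound $\mc{U}$ is exceeded with positive probability.

In this paper we remove all three difficulties for mass-action models, under one condition on the data.
Theorem \ref{thm:main} computes the log transition probability to within $\epsilon$ in time polynomial in the number of input digits and in $\log(1/\epsilon)$.
For a density-dependent model with fixed parameters and observation interval, it applies to every pair of states in which the compartments driving the rates hold at least a fixed fraction of the population, however far the pair is from the deterministic trajectory.
The theorem of \citet{hcs} allows arbitrary rates and data, which ours does not.
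We show that neither restriction can simply be dropped.

Section \ref{sec:models} defines the models and reviews earlier methods.
Section \ref{sec:eval} proves the main theorem and the hardness result.
Section \ref{sec:epi} specializes the theorem to the SIR, SEIR and SIRS models, and Section \ref{sec:further} treats gradients and time-dependent rates.

\section{Stochastic compartmental models}
\label{sec:models}

This section fixes the class of models and explains what existing methods achieve for it.

\subsection{Notation and assumptions}

The compartments $\mc{C}_1,\dots,\mc{C}_m$ have counts $Y(s)\in\N^m$ with total $N$, where $\N=\{0,1,\dots\}$.
For $k=1,\dots,d$, a jump of type $k$ moves one individual from $\mc{C}_{i_k}$ to $\mc{C}_{j_k}$ at rate $\lambda_k(Y)$.
The edges $i_k\to j_k$ form the graph of the model, and $\lambda=\sum_k\lambda_k$ is the total rate.
For a vector $x$ we write $|x|=\sum_k|x_k|$ and $x!=\prod_k x_k!$.

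We use the birth process representation of \citet{hcs}.
Let $X_k(s)$ count the jumps of type $k$ up to time $s$, and let $A$ be the matrix with columns $e_{j_k}-e_{i_k}$, so that $Y(s)=Y(0)+AX(s)$.
Put $p(x,s\mid y)=\Pr\{X(s)=x\mid Y(0)=y\}$.
The quantity to be computed is
\[
P=\Pr\{Y(t)=v\mid Y(0)=u\}=\sum_{x\in W}p(x,t\mid u),
\qquad W=\{x\in\N^d: Ax=v-u\}.
\]

\begin{assumption}[Mass action]
\label{a:mass}
Each rate has the form $\lambda_k(y)=y_{i_k}r_k(y)$, where the per-capita rate $r_k$ is a nonzero polynomial of degree less than $g$ with nonnegative rational coefficients.
\end{assumption}

Call a compartment \emph{active} if its count appears in some $\lambda_k$.
Nobody ever leaves an inactive compartment.
If $y,y'\ge0$, $b\ge1$ and $y_i\le by_i'$ for all active $i$, then
\begin{equation}
r_k(y)\le b^g r_k(y'),\qquad \lambda_k(y)\le b^g\lambda_k(y').
\label{eq:mono}
\end{equation}
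Let $M=\min\{u_i,v_i: i \text{ active}\}$ be the smallest active count in the two observations.

\begin{assumption}[Bounded turnover]
\label{a:turn}
We have $M\ge1$, $|u-v|\le\Lambda M$, and $t\lambda_k(u)\le\Lambda M$ for all $k$.
If the graph has a directed cycle, then also $N\le\Lambda M$.
\end{assumption}

For example, let $\lambda_k(y)=N\bar\lambda_k(y/N)$ with fixed polynomials $\bar\lambda_k$, and fix $t$ and $\delta>0$.
Then one value of $\Lambda$ works for all $N$ and all $u,v$ whose active entries are at least $\delta N$.
For acyclic graphs, the assumption also allows an outbreak that is tiny compared with the population.

The graph and the positive integers $g$ and $\Lambda$ are fixed throughout.
Constants, including the degrees of polynomial time bounds, depend only on them, and $C$ denotes a constant that may change from line to line.
The input consists of $u$, $v$, a rational $t>0$ and the coefficients of the $r_k$, all written in binary.
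For $\epsilon\in(0,1)$, we let $\ell$ be the length of the input plus $\lceil\log_2(1/\epsilon)\rceil$.
Time is counted in bit operations.

\subsection{Limitations of earlier approaches}

The main exact alternative to Laplace inversion is uniformization.
\citet{sherlock} combines it with the birth process representation, and \citet{rupp} extend it to derivatives, at a cost of $\mc{O}(N^3)$ for the SIR model.
It needs no bound on loops.
Exponentials of rate matrices can also be computed to entrywise relative accuracy \citep{xue}.
All these methods visit every state that a path between the observations can reach, so their cost is a power of the counts.
Tensor formats can compress the state space \citep{dolgov}, at a cost governed by the ranks of the solution.

Other methods have a cost that does not grow with $N$, because they replace the likelihood by an approximation.
They include the system size expansion \citep{thomas}, Poisson approximate likelihoods \citep{pal} and dynamical survival analysis \citep{roy}.
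They do not guarantee a prescribed relative error at a given $N$.
Exact simulation is possible in time sublinear in the number of jumps \citep{petrack}, but plain simulation cannot estimate an exponentially small probability.

Finally, large deviation theory describes log probabilities up to an error $o(N)$ \citep{drw}.
The WKB method adds asymptotic corrections around a nondegenerate optimal path \citep{assaf}.
We know of no earlier algorithm, even for the SIR model, that attains a prescribed relative error for exponentially unlikely data in time $N^{o(1)}$.

\section{Evaluating log transition probabilities}
\label{sec:eval}

The plan is to cut the observation interval into a constant number of pieces.
We first show that the conditioned process makes few jumps in each piece and keeps every active compartment large.
On one piece, the log transition probability is then given by a rapidly convergent series whose coefficients come from epidemics with very few jumps.
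What remains is a sum over the unobserved counts, which we turn into an integral of fixed dimension.

Multiplying the rates by $t$, we assume from now on that $t=1$.

\subsection{Small counts}

View $x\in W$ as a flow on the graph and subtract directed cycles until none is left.
The remaining flow splits into at most $|u-v|$ paths with fewer than $m$ edges each.
Hence
\begin{equation}
x=x'+z,\qquad x'\in W,\quad |x'|\le m\Lambda M,\quad z\in\N^d,
\label{eq:flow}
\end{equation}
with $z=0$ if the graph is acyclic.
If the graph has a cycle, then $N\le\Lambda M$.
In both cases every path from $u$ to $v$ stays in the box
$\mc{S}=\{y\ge0:\|y-u\|_\infty\le m\Lambda M\}$.
Put $B_0=1+m\Lambda$.
For $y\in\mc{S}$ and active $i$, we have
\begin{equation}
y_i\le B_0u_i,\qquad
\lambda_k(y)\le B_0^g\lambda_k(u)\le CM,\qquad
0\le\partial_i\lambda_k(y)\le gB_0^g\lambda_k(u)/u_i\le C.
\label{eq:box}
\end{equation}

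\begin{lemma}
\label{lem:small}
In time polynomial in $M$ and $\ell$, one can decide whether $P>0$ and, if so, compute $\log P$ to within $\epsilon$.
When $P>0$, $\log(1/P)$ is bounded by a polynomial in $M$ and $\ell$.
\end{lemma}

\begin{proof}
If $P>0$, some path from $u$ to $v$ has positive rates and repeats no state, so it has $n\le CM^m$ jumps.
Every positive rate is at least $2^{-C\ell}$, which gives $P\ge2^{-C\ell n}e^{-CM}/n!$.
The forward equations of the process killed on leaving $\mc{S}$ form a linear system of size at most $CM^m$ and norm at most $CM$.
The solution is bounded by $e^{CM}$ on the complex disc $|s|\le2$.
Its Taylor polynomial of degree $j$, computed in rational arithmetic, therefore gives $P$ with error at most $e^{CM}2^{-j}$.
A polynomially large $j$ suffices.
\end{proof}

\subsection{Typical paths between two observations}

In this subsection $W\ne\emptyset$ and $M$ exceeds a large constant.
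We write $\Ps$ for probability conditional on $Y(0)=u$ and $Y(1)=v$.
A \emph{bottleneck} is a jump out of a compartment that had at most three members just before the jump.

\begin{lemma}
\label{lem:few}
We have $P>0$, and there is a constant $B$ with the following property.
For each $\delta>0$ there is an integer $J_0(\delta)$ such that, if $J\ge J_0(\delta)$ and $M$ is large enough in terms of $\delta$, then with $\Ps$-probability at least $1-3e^{-M}$:
\begin{enumerate}[label=(\roman*)]
\item there are at most $BM$ jumps;
\item each interval $[(j-1)/J,j/J]$, $1\le j\le J$, contains at most $\delta M$ jumps;
\item there are at most $\delta M$ bottlenecks.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\in W$.
Take $x_k$ jumps of type $k$ for each $k$, and give each jump $e$ an independent uniform time $s_e\in[0,1]$.
This defines a path $Y$ from $u$ to $v$.
The formula for the density of a jump process gives $p(x,1\mid u)=\pi(x)\,\E\mc{L}$, where
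\[
\pi(x)=\prod_k\frac{\lambda_k(u)^{x_k}}{x_k!},\qquad
\mc{L}=\exp\Big(-\int_0^1\lambda(Y(s))\,ds\Big)\prod_e\frac{\lambda_{k_e}(Y(s_e-))}{\lambda_{k_e}(u)},
\]
and $\mc{L}=0$ if the path leaves $\N^m$.
By \eqref{eq:box}, $\mc{L}\le B_0^{g|x|}$.

Suppose that $|x|\le bM$ for a constant $b$.
By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1/2$ we have $|X_k(s)-sx_k|\le M/(2d)$ for all $k$ and $s$.
On this event, every active $i$ satisfies
\[
Y_i(s)\ge\tfrac12\min(u_i,v_i)\ge u_i/(2+2\Lambda).
\]
So \eqref{eq:mono} and \eqref{eq:box} give
\begin{equation}
\E\mc{L}\ge e^{-C_bM},
\label{eq:lower}
\end{equation}
where $C_b$ also depends on $b$.
Applied to the vector $x'$ in \eqref{eq:flow}, this shows that $P>0$.

Since $\pi(x'+z)\le\pi(x')\pi(z)$, we deduce from \eqref{eq:flow} and \eqref{eq:lower}, with $b=m\Lambda$, that
\[
\sum_{x\in W,\ |x|>BM}p(x,1\mid u)\le e^{CM}P\sum_{n>(B-m\Lambda)M}\frac{(B_0^gd\Lambda M)^n}{n!}.
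\]
Here $C$ does not depend on $B$, and the right side is at most $e^{-M}P$ for a large constant $B$.
This proves (i).

Now condition on $X(1)=x$, with $|x|\le BM$.
An event $\mc{E}$ has conditional probability $\E[\mc{L}1_{\mc{E}}]/\E\mc{L}$.
Under uniform times, (ii) fails with probability at most $J\,2^{BM}J^{-\delta M}$.
Its conditional failure probability is thus at most $e^{CM}J^{1-\delta M}$, which is below $e^{-M}$ when $\delta M\ge2$ and $J$ is large.
A bottleneck contributes a factor of at most $3B_0^g/M$ to $\mc{L}$.
So (iii) fails with conditional probability at most $e^{CM}(3/M)^{\delta M}\le e^{-M}$.
\end{proof}

Nearly emptying a compartment can cost as little as a factor $e^{-CM}$ in probability, so the comparison above cannot rule it out.
We use a switching argument instead, in the manner of \citet{mckay}.

\begin{lemma}
\label{lem:interior}
There is a rational constant $c>0$ such that, with $\Ps$-probability at least $1-e^{-\sqrt M}$, we have $Y_i(s)\ge cM$ for all active $i$ and all $s\in[0,1]$.
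\end{lemma}

\begin{proof}
Label the individuals, and let each member of $\mc{C}_{i_k}$ make a jump of type $k$ at rate $r_k(Y)$.
A history $\omega$ lists the walk of each individual in the graph and the times of its jumps.
With respect to counting measure on walks and Lebesgue measure on times, the density of $\omega$ under $\Ps$ is proportional to
\[
w(\omega)=\exp\Big(-\int_0^1\lambda(Y(s))\,ds\Big)\prod_e r_{k_e}(Y(s_e-)).
\]
Call $\omega$ good if it satisfies Lemma \ref{lem:few}(i)--(iii) with $\delta=1/32$ and $J=J_1:=J_0(1/32)$.

Fix an active compartment $\mc{C}_l$.
A \emph{resident} is an individual who starts in $\mc{C}_l$ and never jumps.
Let $\varpi_n$ be the $\Ps$-probability that there are exactly $n$ residents.
We claim that
\begin{equation}
\varpi_n\le3e^{-M}+\frac{C(n+1)}{M}\,\varpi_{n+1}\qquad\text{for } n\le M/2.
\label{eq:switch}
\end{equation}

Consider a good history with $n$ residents.
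The \emph{load} of an individual is the number of its own jumps plus $\sum_e1/Y_{i(e)}(s_e-)$.
The sum is over all jumps of the history, and $i(e)$ is the compartment of that individual just before jump $e$.
The loads add up to at most $(m+1)BM$, so at most $M/16$ of them exceed $C_0=16(m+1)B$.

At most $M/16$ individuals ever belong to an active compartment with fewer than three members.
Indeed, each maximal period with $Y_i\le2$ starts with a bottleneck and with two members.
Within the period there are no more arrivals than departures, and each departure is a bottleneck.
So the number of such individuals is at most twice the number of bottlenecks.

Call an individual \emph{light} if it is in neither of these two exceptional groups.
At least $M/2$ non-residents start in $\mc{C}_l$, and at least $M/2$ end there.
Hence there are at least $M^2/16$ ordered pairs $(a,b)$ of distinct light non-residents such that $a$ starts in $\mc{C}_l$ and $b$ ends in $\mc{C}_l$.
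For such a pair, form a new history $\omega'$ as follows.
Make $a$ a resident, and let $b$ perform its old walk followed by the old walk of $a$, at any increasing times in $[0,1/J_1]$.
Then $\omega'$ still leads from $u$ to $v$, has the same number of jumps, and has $n+1$ residents.
Its counts $Y'$ satisfy $\|Y'-Y\|_\infty\le2$.

We compare the three kinds of factor in $w(\omega')$ and $w(\omega)$.
\begin{itemize}
\item The exponential changes by a bounded factor, by the derivative bound in \eqref{eq:box}.
\item At most $2C_0$ jumps have new times. On $[0,1/J_1]$ we have $Y_i'\ge u_i-M/32-2\ge u_i/2$ for active $i$. By \eqref{eq:mono}, the factor of each such jump is at least $(2B_0)^{-g}$ times its old value.
\item Just before any other jump, let $\nu_i$ of the two individuals be in $\mc{C}_i$ under $\omega$. For active $i$ with $\nu_i>0$ we have $\nu_i/Y_i\le2/3$, so $Y_i'\ge Y_i-\nu_i\ge Y_ie^{-2\nu_i/Y_i}$. By \eqref{eq:mono} and the bound on the two loads, the product of these factors is at least $e^{-4gC_0}$ times its old value.
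\end{itemize}
Thus $w(\omega')\ge w(\omega)/C$.
The new times range over a set of volume at least $1/C$.

Conversely, $\omega$ is recovered from $\omega'$ by choosing $a$ in $n+1$ ways, $b$ in at most $BM$ ways, the point at which to cut the walk of $b$ in at most $2C_0$ ways, and the old times from a set of volume at most $1$.
Exchanging old and new times preserves Lebesgue measure.
Integrating $w(\omega')$ over all switchings in these two ways gives
\[
M^2\,\Ps\{\omega\text{ is good and has $n$ residents}\}\le C(n+1)M\varpi_{n+1},
\]
which proves \eqref{eq:switch}.

Choose $c\le1/4$ so that $C(n+1)/M\le1/2$ for $n\le2cM$.
Iterating \eqref{eq:switch} gives $\varpi_n\le6e^{-M}+2^{-cM}$ for $n\le cM$.
The count $Y_l(s)$ is never less than the number of residents, so summing over $n\le cM$ and over $l$ finishes the proof.
\end{proof}

\subsection{The birth process over a short interval}

Fix a rational constant $\rho>0$ with $(1+(d+1)\rho/c)^g\le1+1/(16d)$, and put $R=\lfloor\rho M\rfloor$.
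Call $y$ \emph{regular} if $cM\le y_i\le B_0u_i$ for all active $i$.

We now expand the logarithm of $p$ in falling factorials of the jump counts.
Truncating a series for the logarithm is the idea behind the method of \citet{barvinok} for partition functions.
Our proof of convergence is a discrete version of the majorant method for singular first-order equations \citep{gerard}.

\begin{lemma}
\label{lem:newton}
There is a constant $J_*$ such that the following holds for every fixed integer $J\ge J_*$.
Given a regular $y^0\in\N^m$ and an integer $1\le K\le R/4$, one can compute, in time polynomial in $K$ and $\ell$, a polynomial $F(x,y)$ with rational coefficients and the following properties on
\[
\mc{D}=\{(x,y)\in\mathbb{C}^{d+m}:\|x\|_\infty\le R/4,\ \|y-y^0\|_\infty\le R/4\}.
\]
\begin{enumerate}[label=(\roman*)]
\item At every point of $\mc{D}\cap\N^{d+m}$, $\big|F(x,y)-\log\big(x!\,p(x,1/J\mid y)\big)\big|\le2^{-K}R$.
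\item All second derivatives of $F$ have modulus at most $C/R$ on $\mc{D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=y^0+R\zeta$ and $s=2\sigma/J$, and let $x$ range over integer vectors with $0\le x\le\mb{R}=(R,\dots,R)$.
For real $\zeta$ with $\|\zeta\|_\infty\le1$, the active entries of $y+Ax$ are positive.
Define
\[
h_k=\frac{\lambda_k(y+Ax)}{\lambda_k(y^0)},\qquad
h_0=\frac2J\lambda(y+Ax),\qquad
p(x,s\mid y)=Z(x,\sigma,\zeta)\prod_k\frac{(s\lambda_k(y^0))^{x_k}}{x_k!}.
\]
Let $S_kf(x)=x_kf(x-e_k)$, which is $0$ when $x_k=0$, and let $\Delta_kf(x)=f(x+e_k)-f(x)$.
The forward equations of the birth process become
\begin{equation}
(\sigma\partial_\sigma+|x|)Z=\sum_{k=1}^dS_k(h_kZ)-\sigma h_0Z,\qquad Z(0,0,\zeta)=1.
\label{eq:Z}
\end{equation}
Comparing coefficients of $\sigma^j$ gives a recursion in $j+|x|$.
So \eqref{eq:Z} has exactly one solution that is a power series in $\sigma$, and its coefficients are polynomials in $\zeta$.
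We use this solution to define $Z$ for non-integer $y$.

Put $T=\sigma\partial_\sigma+\sum_kS_k\Delta_k$.
The function $e^\psi$ satisfies the equation in \eqref{eq:Z} if and only if
\begin{equation}
T\psi=\sum_{k=1}^dS_k\big[h_ke^{-\Delta_k\psi}-1+\Delta_k\psi\big]-\sigma h_0.
\label{eq:psi}
\end{equation}

We solve \eqref{eq:psi} by a contraction.
Let $(x)_\alpha=\prod_kx_k(x_k-1)\cdots(x_k-\alpha_k+1)$.
For $\mb{n}\in\N^d$, let $\mc{B}_{\mb{n}}$ be the space of series with real coefficients
\[
f=\sum_{\alpha\le\mb{n}}\ \sum_{j\in\N,\ \nu\in\N^m}f_{\alpha j\nu}\,(x)_\alpha\,\sigma^j\zeta^\nu,
\qquad
\|f\|=\sum_{\alpha,j,\nu}|f_{\alpha j\nu}|\,(\mb{n})_\alpha<\infty,
\]
regarded as functions of integer $x$ with $0\le x\le\mb{n}$.
A product $(x)_\alpha(x)_{\alpha'}$ is a nonnegative combination of falling factorials, and those with index not below $\mb{n}$ vanish on the box.
Evaluation at $x=\mb{n}$ shows that the product has norm $(\mb{n})_\alpha(\mb{n})_{\alpha'}$.
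Hence $\mc{B}_{\mb{n}}$ is a Banach algebra.

The operators act on the basis by
\[
S_k(x)_\alpha=(x)_{\alpha+e_k},\quad
\Delta_k(x)_\alpha=\alpha_k(x)_{\alpha-e_k},\quad
T\big[(x)_\alpha\sigma^j\zeta^\nu\big]=(|\alpha|+j)(x)_\alpha\sigma^j\zeta^\nu.
\]
Since $(\mb{R})_{\alpha+e_k}=R\,(\mb{R}-e_k)_\alpha$, the maps $S_k:\mc{B}_{\mb{R}-e_k}\to\mc{B}_{\mb{R}}$ and $\Delta_k:\mc{B}_{\mb{R}}\to\mc{B}_{\mb{R}-e_k}$ satisfy
\begin{equation}
\|S_kf\|=R\|f\|,\qquad R\sum_k\|\Delta_k\psi\|\le\|T\psi\|.
\label{eq:ops}
\end{equation}
Each $h_k$, $k\ge1$, is a convex combination of products of at most $g$ factors $1+(R\zeta_i+(Ax)_i)/y_i^0$ with $i$ active.
Moreover $\|R\zeta_i+(Ax)_i\|\le(d+1)R$ and $\lambda(y^0)\le CM$.
By the choice of $\rho$, and for $J_*$ large enough,
\begin{equation}
\sum_{k=1}^d\|h_k-1\|\le\frac1{16},\qquad \|h_0\|\le\frac{CM}{J}\le\frac R{16}.
\label{eq:h}
\end{equation}

Consider the set of $\varphi\in\mc{B}_{\mb{R}}$ with $\|\varphi\|\le R/4$ and no terms having $|\alpha|+j=0$.
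Map $\varphi$ to the right side of \eqref{eq:psi}, evaluated at $\psi=T^{-1}\varphi$.
By \eqref{eq:ops}, $\sum_k\|\Delta_k\psi\|\le1/4$.
The image has no terms with $|\alpha|+j=0$, and its norm is at most
\[
R\Big[\tfrac1{16}e^{1/4}+\big(e^{1/4}-\tfrac54\big)+\tfrac1{16}\Big]<\frac R4.
\]
On the ball $\|f\|\le1/4$, the map $f\mapsto h_ke^{-f}-1+f$ has Lipschitz constant at most $\frac1{16}e^{1/4}+e^{1/4}-1<\frac12$.
By \eqref{eq:ops}, so does our map of $\varphi$.
Its fixed point gives a solution of \eqref{eq:psi} with $\psi(0,0,\zeta)=0$ and $\|\psi\|\le R/4$.
By uniqueness in \eqref{eq:Z}, $Z=e^\psi$.

Let $\psi_K$ consist of the terms of $\psi$ with $|\alpha|+j+|\nu|\le K$, and set
\[
F(x,y)=\sum_kx_k\log\frac{\lambda_k(y^0)}J+\psi_K\Big(x,\frac12,\frac{y-y^0}R\Big).
\]
For integers $0\le x_k\le R/2$ we have $0\le(x)_\alpha\le2^{-|\alpha|}(\mb{R})_\alpha$.
So the error in (i) is at most $2^{-K}\|\psi\|\le2^{-K}R/4$.
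For complex $x$ with $\|x\|_\infty\le R/2$, and $|\alpha|\le K\le R/4$, we have $|(x)_\alpha|\le(\mb{R})_\alpha$.
The last term of $F$ is therefore bounded by $R/4$ when $\|x\|_\infty\le R/2$ and $\|y-y^0\|_\infty\le R$.
Cauchy's estimate gives (ii).

To compute $\psi_K$, run the recursion \eqref{eq:Z} in rational arithmetic for $|x|\le K$, up to degree $K$ in $(\sigma,\zeta)$.
Take the logarithm of each truncated power series, and then apply $\Delta^\alpha/\alpha!$ at $x=0$.
The recursion and the logarithmic series have depth $\mc{O}(K)$, and the number of variables is fixed, so all rational numbers have polynomial length.
The only other quantities are logarithms of positive rationals.
Rounding them to polynomially many bits preserves (i) and (ii).
\end{proof}

\subsection{Summing over the unobserved counts}

The sum over intermediate counts may have several peaks, and these may be degenerate.
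We avoid locating or classifying them by using the following lemma, which is proved in Appendix \ref{app:int}.
A \emph{formula} is a Boolean combination of polynomial equations and inequalities with integer coefficients, with the polynomials written in dense form.
When the total number of variables is fixed, real quantifiers can be eliminated from such formulas in polynomial time \citep{collins,bpr}.

\begin{lemma}
\label{lem:int}
Fix $D\ge0$.
Given a formula of length $n$ describing the graph of a function $f:[0,1]^D\to[-1,1]$, and an integer $b\ge1$, one can compute $\int f$ to within $2^{-b}$ in time polynomial in $n$ and $b$.
\end{lemma}

\begin{thm}
\label{thm:main}
Fix the graph, $g$ and $\Lambda$.
Under Assumption \ref{a:mass} (Mass action) and Assumption \ref{a:turn} (Bounded turnover), a deterministic algorithm decides whether $P=\Pr\{Y(t)=v\mid Y(0)=u\}$ is positive and, if so, computes $\log P$ to within $\epsilon$.
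Its running time is polynomial in $\log N$, $\log(1/\epsilon)$ and the number of digits of $t$ and of the rate coefficients.
\end{thm}

\begin{proof}
Fix an integer $J\ge\max\{J_*,J_0(\rho/10)\}$, and put $D=dJ$ and $\eta=1/(6D)$.
Let $K=C_1\ell$, where the integer $C_1$ is chosen large after all other constants.
If $M<K^4$, we use Lemma \ref{lem:small}.
So suppose that $K^4\le M\le2^\ell$.
Integer programming in fixed dimension takes polynomial time \citep{lenstra}, so we can test whether $W$ is empty.
If it is, $P=0$.
Otherwise $P>0$ by Lemma \ref{lem:few}.

\emph{Step 1: a sum of fixed dimension.}
Let $\mc{W}$ be the set of $\mb{x}=(x^1,\dots,x^J)\in\N^D$ with $x^1+\dots+x^J\in W$.
Let $q(\mb{x})$ be the probability that $X$ has these increments on the $J$ intervals of length $1/J$, and put $y^j(\mb{x})=u+A(x^1+\dots+x^{j-1})$.
Then
\[
P=\sum_{\mb{x}\in\mc{W}}q(\mb{x}),\qquad q(\mb{x})=\prod_{j=1}^Jp\big(x^j,1/J\mid y^j(\mb{x})\big),
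\]
where the product formula holds whenever all $y^j(\mb{x})$ are nonnegative.
Let $\mc{W}_0$ consist of the $\mb{x}\in\mc{W}$ with $\|\mb{x}\|_\infty\le R/8$ and all $y^j(\mb{x})$ regular.
By \eqref{eq:box} and Lemmas \ref{lem:few} and \ref{lem:interior}, the terms outside $\mc{W}_0$ contribute at most $2e^{-\sqrt M}P\le2^{-K}P$.

\emph{Step 2: a partition of unity.}
We use the standard convolution cutoffs \citep[Chapter 1]{hormander}.
Let $\Theta$ be the distribution function of a sum of $K+1$ independent uniform variables on $[0,K]$.
It is a piecewise polynomial of class $C^K$, and $|\Theta^{(j)}|\le(2/K)^j$ for $j\le K$.
With $a_i=(1+\eta)^iK^3$, consider the following functions of $\xi$:
\[
\Theta(\xi-a_i)-\Theta(\xi-a_{i+1})\quad(i\ge0),
\qquad
\big(1-\Theta(n-a_0)\big)1_{\{\xi=n\}}\quad(0\le n\le2a_0).
\]
They are nonnegative and add up to $1$ on $\N$.
Those of the first kind are supported in $[a_i,(1+2\eta)a_i]$, and those of the second kind at a single integer.

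A \emph{patch} is a choice of one such function for each of the $D$ coordinates.
Its weight $\chi$ is the product of these functions, and its box is the product of the stated supports.
A coordinate is \emph{free} if its function is of the first kind, and \emph{frozen} otherwise.
Keep a patch if its box contains a point $\mb{x}^0\in\mc{W}_0$.
There are at most $CK^{3D}$ candidates, and for each we find $\mb{x}^0$, if it exists, by integer programming.
The weights of the kept patches add up to $1$ on $\mc{W}_0$ and to at most $1$ on $\mc{W}$.
Therefore
\begin{equation}
(1-2^{-K})P\le\sum_{\text{kept patches}}\ \sum_{\mb{x}\in\mc{W}}\chi(\mb{x})q(\mb{x})\le P.
\label{eq:patch}
\end{equation}

\emph{Step 3: a polynomial exponent.}
Fix a kept patch.
Let $\mc{N}$ be the set of $\mb{x}\in\mathbb{C}^D$ that agree with $\mb{x}^0$ in the frozen coordinates and satisfy $|\mb{x}_n-\mb{x}_n^0|\le3\eta\mb{x}_n^0$ in the free ones.
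This set contains the box, with a margin of at least $\eta K^3$ in each free coordinate.
On $\mc{N}$ we have $\|\mb{x}\|_\infty\le R/4$ and $\|y^j(\mb{x})-y^j(\mb{x}^0)\|_\infty\le R/4$.
So Lemma \ref{lem:newton}, centered at $y^j(\mb{x}^0)$, applies to the $j$th factor of $q$.

It remains to treat the factorials.
Those of frozen coordinates are constants.
For a free coordinate with $a=\mb{x}_n^0\ge K^3$, the $j$th Taylor coefficient of $\log\Gamma(\xi+1)$ at $a$ has modulus
\[
\frac1j\sum_{i>a}i^{-j}\le\frac{a^{1-j}}{j(j-1)}\qquad(j\ge2).
\]
On $|\xi-a|\le a/2$, the Taylor polynomial of degree $K$ thus has error at most $a2^{-K}$ and second derivative at most $2/a$.
Its coefficients can be computed to any number of bits in polynomial time by Euler--Maclaurin summation \citep[Chapter 4]{brent}.
Combining these polynomials, we obtain a rational polynomial $\Phi$ with
\begin{equation}
|\Phi-\log q|\le CM2^{-K}\ \text{ on }\mc{N}\cap\mc{W},
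\qquad
|\partial_n\partial_{n'}\Phi|\le CK^{-3}\ \text{ on }\mc{N}
\label{eq:Phi}
\end{equation}
for all free coordinates $n,n'$.

\emph{Step 4: from a sum to an integral.}
The integer vectors that satisfy $A\sum_jx^j=v-u$ and agree with $\mb{x}^0$ in the frozen coordinates have the form $\mb{x}^0+Vz$ with $z\in\mathbb{Z}^{D'}$.
The integer matrix $V$ has independent columns and depends only on the set of frozen coordinates, so it comes from a fixed finite list.
Regard $\chi$ and $\Phi$ as functions of $z$, and put $f=\chi e^\Phi$.
The box corresponds to a polytope $\Omega\subset[-CM,CM]^{D'}$ that contains the support of $f$.
If $D'=0$, the sum and the integral below are the same single term.

We claim that
\begin{equation}
\operatorname{Re}\Phi(z)\le\log P+1
\quad\text{for all complex $z$ within sup-distance $2K$ of $\Omega$.}
\label{eq:sup}
\end{equation}
All points within $3K$ of $\Omega$ correspond to points of $\mc{N}$, because $CK\le\eta K^3$.
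The integer ones correspond to points of $\mc{W}$, where $q\le P$, so $\Phi\le\log P+CM2^{-K}$ there.
A real point is a convex combination of the vertices of a unit lattice cube.
By the bound on second derivatives in \eqref{eq:Phi}, its value exceeds the largest vertex value by at most $CK^{-3}$.
Finally, the gradient of $\Phi$ is real at real points, so an imaginary displacement of size at most $2K$ raises $\operatorname{Re}\Phi$ by at most $C/K$.
This proves \eqref{eq:sup}.

By Cauchy's estimate, for $j\le K$ and on $\Omega$,
\[
|\partial_i^je^\Phi|\le eP\,\frac{j!}{(2K)^j}\le eP\,2^{-j}.
\]
Also $|\partial_i^j\chi|\le2^D(C/K)^j\le2^D2^{-j}$.
Leibniz's rule gives $|\partial_i^Kf|\le CP$.
Integrating by parts $K$ times, we bound the Fourier transform of $f$ at a nonzero integer vector $\nu$ by $CM^DP(2\pi\|\nu\|_\infty)^{-K}$.
Poisson summation now yields
\begin{equation}
\Big|\sum_{z\in\mathbb{Z}^{D'}}f(z)-\int f\Big|\le CM^D2^{-K}P.
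\label{eq:poisson}
\end{equation}

\emph{Step 5: the integral.}
Compute $\phi=\lceil\max_\Omega\Phi\rceil$ by bisection and quantifier elimination.
By \eqref{eq:sup}, $e^\phi\le e^2P$.
Let $\exp_K(\xi)$ be the Taylor polynomial of $e^\xi$ of degree $6K$ when $-K\le\xi\le0$, and $0$ when $\xi<-K$.
Then $|\exp_K(\xi)-e^\xi|\le2^{-K}$ for $\xi\le0$.
The function equal to $\chi\exp_K(\Phi-\phi)$ on $\Omega$ and to $0$ elsewhere is bounded by $2$, and its graph has a formula of polynomial length.
After rescaling, Lemma \ref{lem:int} gives a rational number $I$ with
\begin{equation}
\Big|e^\phi I-\int f\Big|\le CM^D2^{-K}P.
\label{eq:I}
\end{equation}

Let $\widehat P$ be the sum of $e^\phi I$ over the kept patches.
By \eqref{eq:patch}, \eqref{eq:Phi}, \eqref{eq:poisson} and \eqref{eq:I},
\[
|\widehat P/P-1|\le CK^{3D}M^D2^{-K}\le\epsilon/4
\]
once $C_1$ is large.
With $\phi^*$ the largest $\phi$, we output an approximation of
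$\log\widehat P=\phi^*+\log\sum e^{\phi-\phi^*}I$.
The last sum is at least $e^{-2}/2$, and each $|I|$ is at most $CM^D$, so polynomially many bits give its logarithm to within $\epsilon/2$.
Every step takes time polynomial in $\ell$.
\end{proof}

\subsection{The role of the two assumptions}

Some restriction on the rates is unavoidable.
Consider a pure death process whose rates are arbitrary and can only be evaluated one at a time.
Its probability of going from $2M$ to $M$ becomes zero if any one of $M$ rates vanishes, so a deterministic algorithm must evaluate all of them.

Assumption \ref{a:turn} cannot be dropped either, unless $\mathrm{P}=\mathrm{NP}$.
When a small group of individuals drives very many jumps, the likelihood picks out the maximum of a polynomial over lattice points.
That maximization problem is known to be hard for quartics \citep{deloera}.

\begin{thm}
\label{thm:hard}
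There is a graph with five compartments for which, under Assumption \ref{a:mass} with $g=5$, computing $\log P$ to within $1$ is NP-hard.
This holds even when $t=1$, the per-capita rates never exceed $1$, and $M\ge N^{1/21}$.
\end{thm}

\begin{proof}
Given positive integers $a_1,a_2,a_3$, it is NP-complete to decide whether $a_1y_1^2+a_2y_2=a_3$ has a solution in $\N^2$ \citep{manders}.
Put
\[
n_0=a_1+a_2+a_3,\qquad G=81n_0^6,\qquad n=G^2,\qquad \tau=1/(8G).
\]
Take the cycle $1\to2\to3\to1$ with per-capita rates $1$, and an edge $4\to5$ with a per-capita rate $r$ defined below.
Let $u=(n_0,n_0,n_0,n_0+n,0)$ and $v=(n_0,n_0,n_0,n_0,n)$.
Then $M=n_0$ and $N=n+4n_0\le n_0^{21}$.

With $\xi_i=y_i/(3n_0)$ and $\Sigma=\xi_1+\xi_2+\xi_3$, define
\[
f=\big(9a_1n_0^2\xi_1^2+3a_2n_0\xi_2\Sigma-a_3\Sigma^2\big)^2,
\qquad r=\tau\,(\Sigma^4-f/G).
\]
As a quartic form in $\xi$, $f$ has coefficients of modulus at most $G$, so $r$ has nonnegative coefficients.
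On reachable states $\Sigma=1$, $f=(a_1y_1^2+a_2y_2-a_3)^2$ and $0\le r\le\tau$.

Let $H=\int_0^1r(Y(s))\,ds$, and let $\mc{E}$ be the event that the first three counts equal $n_0$ at time $1$.
Given the path on the cycle, the members of $\mc{C}_4$ leave independently, so
\[
P=\binom{n+n_0}{n}\E\big[1_{\mc{E}}(1-e^{-H})^ne^{-n_0H}\big].
\]
Let $Q=\log\big[\binom{n+n_0}n\tau^n\big]$, which Stirling's formula gives to within $1$ in polynomial time.

If the equation has no solution, then $H\le\tau(1-1/G)$, and so $\log P\le Q-G$.
If it has one, then $f=0$ at some state of the cycle.
We can put the cycle in that state throughout $[\tau,1-\tau]$ and return every individual to its start by time $1$.
To do so, we prescribe for each individual either no jump, or three jumps split between the two end intervals.
Each prescription has probability at least $e^{-1}\tau^3/2\ge\tau^4$.
When all are followed, $\tau(1-2\tau)\le H\le\tau$, so $1-e^{-H}\ge\tau e^{-4\tau}$ and $n_0H\le1$.
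Hence
\[
\log P\ge Q-G/2-12n_0\log(8G)-1>Q-G+4.
\]
An approximation of $\log P$ to within $1$ distinguishes the two cases.
\end{proof}

\section{Applications to models of infectious disease}
\label{sec:epi}

We now return to the three models analyzed by \citet{hcs}, with a general observation interval $t$.
Subscripts $0$ and $1$ mark the two observations, $\Lambda$ is fixed, and $M\ge1$.
Each corollary follows from Theorem \ref{thm:main}, applied with a fixed multiple of $\Lambda$.

\subsection{Susceptible-infectious-removed model}

The rates are $\beta SI$ and $\gamma I$, so $S$ and $I$ are active.
Let $\Delta_S$ and $\Delta_R$ be the numbers of infections and removals, and let $M=\min\{s_1,i_0,i_1\}$.

\begin{cor}
If $\Delta_S$, $\Delta_R$, $t\beta s_0i_0$ and $t\gamma i_0$ are at most $\Lambda M$, then the SIR log transition probability can be computed to within $\epsilon$ in time polynomial in $\ell$.
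\end{cor}

For one transition probability, the recursion of \citet{hcs} takes $\mc{O}(L\Delta_S\Delta_R)$ operations.
The corollary places no lower bound on $M/N$, so it includes a rare disease in a large country.

\subsection{Susceptible-exposed-infectious-removed model}

The rates are $\beta SI$, $\kappa E$ and $\gamma I$, and $M$ is the smallest observed value of $S$, $E$ or $I$.

\begin{cor}
If the change in each compartment, $t\beta s_0i_0$, $t\kappa e_0$ and $t\gamma i_0$ are all at most $\Lambda M$ in absolute value, then the SEIR log transition probability can be computed to within $\epsilon$ in time polynomial in $\ell$.
\end{cor}

When the numbers of transitions are of order $N$, the earlier bound is $\mc{O}(LN^3)$.

\subsection{Susceptible-infectious-removed-susceptible model}

Here removed individuals become susceptible again at per-capita rate $\nu$.
All three compartments are active, and the graph is a cycle.

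\begin{cor}
If all six observed counts are at least $N/\Lambda$, and $t\beta N$, $t\gamma$ and $t\nu$ are at most $\Lambda$, then the SIRS log transition probability can be computed to within $\epsilon$ in time polynomial in $\ell$.
\end{cor}

In this case Assumption \ref{a:turn} holds with $2\Lambda^2$ in place of $\Lambda$.
The earlier bound is $\mc{O}(L\,\mc{U}^3N^3)$ and limits the number of reinfections.
The corollary concerns the untruncated process.

\section{Further statistical applications}
\label{sec:further}

We give two extensions, again with $t=1$.

\subsection{Gradients of the log likelihood}

Hamiltonian Monte Carlo requires derivatives of the log likelihood.
Since our cost is polylogarithmic in the accuracy, difference quotients are enough.

\begin{cor}
Let $e^\vartheta$ be a nonzero coefficient of some $r_k$.
Under the hypotheses of Theorem \ref{thm:main}, if $P>0$ then $\partial\log P/\partial\vartheta$ can be computed to within $\epsilon$ in time polynomial in $\ell$.
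\end{cor}

\begin{proof}
For a path from $u$ to $v$ with $n$ jumps, the first two $\vartheta$-derivatives of the log density have modulus at most $n+CM$.
So $|\partial_\vartheta^2\log P|\le2\,\E^*(n+CM)^2$, where $\E^*$ is expectation under $\Ps$.
The total rate in $\mc{S}$ is at most $CM$, so $\Ps\{n\ge j\}\le e^{CM-j}/P$.
With the lower bound on $P$ from the proof of Lemma \ref{lem:small}, this gives $|\partial_\vartheta^2\log P|\le2^{C\ell}$.
The bound and Assumption \ref{a:turn} persist when the coefficient is reduced by any factor between $1$ and $2$.

Multiply the coefficient by $1-2^{-b}$, with $b$ a large multiple of $\ell$.
Evaluate $\log P$ at both values to within $\epsilon2^{-b-3}$, and take the difference quotient in $\vartheta$.
\end{proof}

\subsection{Rates that vary between observations}

The Laplace recursion requires constant rates between observations, and \citet{hcs} name the time-inhomogeneous case as a direction for further work.

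\begin{cor}
Theorem \ref{thm:main} remains true when the rate of type $k$ at time $s$ is $b_k(s)\lambda_k(y)$, where each $b_k$ is a rational polynomial of degree at most $g$, given in the input, with $1/\Lambda\le b_k\le\Lambda$ on $[0,1]$.
\end{cor}

\begin{proof}
The Taylor coefficients of $b_k$ at any point of $[0,1]$ are bounded by a constant.
Thus $b_k$ is bounded on $|s|\le2$, and the proof of Lemma \ref{lem:small} applies.
In Lemmas \ref{lem:few} and \ref{lem:interior}, each rate is multiplied by a number in $[1/\Lambda,\Lambda]$ that does not depend on the state, which changes only the constants.

In Lemma \ref{lem:newton}, for the interval starting at $s_0$, normalize by $b_k(s_0)\lambda_k(y^0)$.
Then $h_k$ acquires the factor $b_k(s_0+2\sigma/J)/b_k(s_0)$, which is within $C/J$ of $1$ in norm, and $\|h_0\|\le CM/J$ still holds.
After we halve $\rho$ and enlarge $J_*$, \eqref{eq:h} holds again.
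The rest of the proof is unchanged.
\end{proof}

\section{Discussion}

For mass-action models with bounded turnover, large counts are not in themselves an obstacle to computing the likelihood.
Over a short interval, the log transition probability is a convergent series in the jump counts, so it can be extrapolated from epidemics with logarithmically many jumps.
Joining a constant number of such intervals leaves a problem of fixed dimension.
Theorem \ref{thm:hard} shows that a real obstacle arises when compartments of very different sizes interact.

The result has two main limitations.
The degree of the polynomial in Theorem \ref{thm:main} grows very quickly with $\Lambda$, and we have not implemented the algorithm.
At the sizes of current data sets, Laplace inversion and uniformization remain the practical choices.
Also, Assumption \ref{a:turn} excludes an interval in which an outbreak grows from a few cases to a large size, or dies out.
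The hard instances use rates of degree five, so they leave open whether the SIR model admits a polynomial-time algorithm for all data.

\appendix

\section{Integration of semialgebraic functions}
\label{app:int}

\citet{lairez} compute the volume of a given semialgebraic set to high precision.
We need a bound that is also polynomial in the size of the description.
Subdividing geometrically toward complex singularities, and bounding algebraic functions on discs, are ideas from \citet{roytwarf} and \citet{binyamini}.
We give a direct argument.

Besides quantifier elimination, we use one standard consequence of cylindrical algebraic decomposition \citep{collins,bpr}.
In fixed dimension, a set given by a formula can be partitioned in polynomial time into sets given by formulas, each of which meets every line in the last coordinate direction in a point, an open interval or the empty set.

\begin{proof}[Proof of Lemma \ref{lem:int}]
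We use induction on $D$.
For $D=0$, bisection finds the value of $f$.
For $D\ge1$, write the argument of $f$ as $(w,z)$ with $z\in[0,1]$, and use the variable $\xi$ for its value.

\emph{Analytic continuation.}
Let $\Pi(w,z,\xi)=\sum_j\Pi_j(w,z)\xi^j$ be the squarefree part of the product of the nonzero polynomials in the formula, and let $n_1$ be its degree.
The graph of $f$ has empty interior, so $\Pi$ vanishes on it.
In particular, $\Pi$ has positive degree in $\xi$.
Let $\Xi(w,z)$ be the product of the nonzero $\Pi_j$ and the resultant of $\Pi$ and $\partial_\xi\Pi$ with respect to $\xi$.
This is a nonzero polynomial, computable in polynomial time.
The set
\[
\{(w,z)\in[0,1]^D:\Xi(w,z+\mathrm{i}s)\ne0\text{ for all real }s\}
\]
has full measure in the cube.
Partition it as above, and fix one part.
Ignore the fibers that are points, and consider a fiber $(a(w),a'(w))$.

On the vertical strip over this interval, $\Xi(w,\cdot)$ has no zeros.
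So the roots of $\Pi(w,z,\cdot)$ are simple and holomorphic in $z$.
Take the branch that agrees with $f$ at one point of the interval.
By conjugation, it is real on the whole interval.
If $\Pi=\Pi'\Pi''$, then exactly one factor vanishes at each point of the branch, since the root is simple.
By connectedness, each factor vanishes everywhere or nowhere on the branch.
Hence every polynomial in the formula has constant sign along the branch, and the branch equals $f$ throughout the interval.
Therefore
\[
G(\tau)=f\big(w,a(w)+\tau(a'(w)-a(w))\big)
\]
extends holomorphically to $0<\operatorname{Re}\tau<1$.

\emph{A bound on discs.}
For $\tau_0\in(0,1)$, let $\varrho=\frac12\min(\tau_0,1-\tau_0)$, and consider the disc $|\tau-\tau_0|\le\varrho$.
As a function of $\tau$, each nonzero $\Pi_j$ has no zero at distance less than $2\varrho$ from $\tau_0$.
So its modulus on the disc is within a factor $2^{n_1}$ of $|\Pi_j(\tau_0)|$.
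Where $G\ne0$, the largest term of $\sum_j\Pi_jG^j=0$ is at most $n_1$ times the second largest in modulus.
It follows that $\log|G|$ is within $3n_1$ of one of the numbers
\[
\frac1{j-i}\log\left|\frac{\Pi_i(\tau_0)}{\Pi_j(\tau_0)}\right|,\qquad i\ne j,\quad \Pi_i,\Pi_j\ne0.
\]
The finite values of $\log|G|$ on the disc thus lie in a set of measure at most $6n_1(n_1+1)^2\le24n_1^3$.
Since $|G(\tau_0)|\le1$ and the disc is connected, $|G|\le\exp(24n_1^3)$ on it.

\emph{A quadrature rule that does not depend on $w$.}
For an integer $b'\ge2$, cut $[2^{-b'},1-2^{-b'}]$ into $\mc{O}(b')$ intervals with dyadic endpoints, each of length at most a quarter of the radius $\varrho$ attached to its midpoint.
By Cauchy's estimate, interpolation of $G$ at $j$ equally spaced points of such an interval has error at most $\exp(24n_1^3)2^{-j}$ there.
Take $j=\mc{O}(n_1^3+b')$ and integrate the interpolants.
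This gives polynomially many rational nodes $\tau_i$ and weights $c_i$, of polynomial length and independent of $w$, such that
\[
\Big|\int_0^1G-\sum_ic_iG(\tau_i)\Big|\le3\cdot2^{-b'}.
\]

\emph{The induction step.}
The integral of $f$ over the chosen part is therefore within $3\cdot2^{-b'}$ of $\sum_ic_i\int f_i$, where
\[
f_i(w)=\big(a'(w)-a(w)\big)\,f\big(w,a(w)+\tau_i(a'(w)-a(w))\big)
\]
when the fiber is an open interval, and $f_i(w)=0$ otherwise.
Each $f_i$ maps $[0,1]^{D-1}$ to $[-1,1]$.
Its graph is definable with a bounded number of extra quantified variables, so quantifier elimination produces a formula for it in polynomial time.

Choose $b'$ so that the quadrature errors over all parts add up to at most $2^{-b-1}$.
By induction, compute each $\int f_i$ to enough bits that the remaining weighted error is at most $2^{-b-1}$.
This takes polynomially many calls of polynomial size, and the recursion has fixed depth $D$.
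\end{proof}

\end{document}
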